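# Style Transfer without Injectivity: A Sharp Threshold and the Exact Sample Exponent for Random Lossy Styles

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for autoencoder-based style transfer usually assume that an observation determines its content. We remove this assumption in a discrete random model. The content takes $K$ values with random probabilities of comparable size, and each of $m$ styles is an independent random $d$-to-one map, with $m,d$ fixed and $K\to\infty$. We prove that conversion can be learned from polynomially many unpaired samples if and only if $m>d$. The number of samples required is then

$$K^{\,1+2d(m-1)/(m-d)+o(1)}.$$

Above this threshold, every minimizer of a reconstruction and independence objective, over autoencoders with at most $K$ codewords, converts with vanishing error and recovers the joint law of all styles. Below it, every learner fails. Thus two lossy styles cannot be aligned from their own polynomial-size samples, but they can be once enough other styles are observed, also without pairs. We further show that minimizing the entropy of the code selects a wrong converter whenever $d\ge2$. The results are statistical, and we do not give an efficient training algorithm.

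## 1 Introduction

A style often erases part of the content. Whispering removes pitch, one accent merges vowels that another keeps apart, and one language has a single word where another has two. Conversion between such styles is many-to-many. A correct converter must know which target observations are compatible with a source observation, and with what probabilities. Unpaired data reveal only the frequencies within each style.

Most identifiability results avoid this difficulty by assuming an injective generator or an invertible translator (Khemakhem et al., 2020; Shaham et al., 2022; Shrestha et al., 2026). Our starting point is Anonymous (2027). That paper proves that reconstruction and independence force exact conversion when the content is discrete, its probabilities are distinct, and the generator is injective. All styles are then relabelings of one distribution, and conversion matches symbols of equal frequency. Its approximate guarantee assumes that paired observations have nearby codes, which unpaired training cannot check.

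Once styles merge contents, frequencies no longer match. Each observed frequency is a sum of unknown probabilities over an unknown set. There are many couplings of the observed distributions, and each defines an autoencoder with perfect reconstruction and perfect independence.

We show that a bound on the size of the codebook singles out the correct coupling, provided there are enough styles. For random $d$-to-one styles and a random content law, we determine how many styles are needed, the exponent of the required training accuracy, and the exponent of the sample size. The positive results assume only small reconstruction error and small *statistical* dependence.

## 2 Notations

We write $[K]=\{1,\dots,K\}$ and $\mathrm{TV}$ for total variation distance. Sets are identified with their indicator vectors. Ranks and spans are over $\mathbb R$. The abbreviation *whp* means with probability $1-o(1)$ as $K\to\infty$. Asymptotic estimates may depend on fixed parameters, but are uniform over the autoencoders and matrices considered. The factor $K^{o(K)}$ absorbs $e^{O(K)}$ and $(\log K)^{O(K)}$. We often use $K^j/j!\le e^K$.

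## 3 Problem Formulation

Fix integers $m\ge2$ and $d\ge1$, and let $K=dn$. The content $S\in[K]$ has law $p$. The style $C$ is uniform on $[m]$ and independent of $S$. The observation is $X=f(S,C)$, where $f(\cdot,c)$ maps $[K]$ onto an alphabet $\mathbb X_c$ of $n$ symbols and is exactly $d$-to-one. The alphabets are disjoint, so there are $V=mn$ symbols in total. The $d$ contents mapped to a symbol form its *block*.

A learner receives $N$ independent samples from each law $P_c$ of $f(S,c)$. It knows neither $f$ nor $p$. It returns conversion kernels $\kappa_{c\to c'}(x'\mid x)$.

A *tuple* is a set containing one symbol from each alphabet. A *partial tuple* is a nonempty subset of a tuple. Let $A\in\{0,1\}^{V\times K}$ be the matrix whose column $s$ is the tuple $\{f(s,c):c\in[m]\}$. Its rows are the blocks, and the stacked marginals equal $Ap$. Let $J$ be the law of the tuple generated by $S$. The learner never sees a sample from $J$.

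## 4 Learning Framework

An autoencoder consists of a finite codebook, a randomized encoder $\hat S\sim e(\cdot\mid X)$, and a deterministic decoder $g(\hat s,c)\in\mathbb X_c$. It converts $X$ to $g(\hat S,c')$. We use quantitative forms of the two properties of Anonymous (2027).

**Property 1 (Reconstruction).** *The loss $\mathcal L_{\rm rec}=\max_c\Pr(g(\hat S,c)\ne X\mid C=c)$ is small.*

**Property 2 (Independence).** *The loss $\mathcal L_{\rm dep}=\max_c\mathrm{TV}(P_{\hat S\mid C=c},P_{\hat S})$ is small.*

Put $\mathcal L=\mathcal L_{\rm rec}+\mathcal L_{\rm dep}$, and let $\mathcal A_K$ be the class of autoencoders with at most $K$ codewords. Their decoders need not be $d$-to-one. Sampling $\hat S$ from the posterior of $S$ and decoding with $f$ gives a member of $\mathcal A_K$ with $\mathcal L=0$.

**Definition 1 (Conversion error).**

$$\mathcal E=\max_{c\ne c'}\sum_{x}P_c(x)\,\mathrm{TV}\big(\kappa_{c\to c'}(\cdot\mid x),\;P_{f(S,c')\mid f(S,c)=x}\big).$$

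For $d=1$, the condition $\mathcal E=0$ is exact conversion.

Let $\hat J$ be the law of the tuple $\{g(\hat S,c):c\in[m]\}$. Given $C=c$, the law of $(X,g(\hat S,c'))$ is within $\mathcal L$ of the corresponding marginal of $\hat J$. Writing $\hat J_c$ for the marginal on $\mathbb X_c$, we get

$$\mathrm{TV}(\hat J_c,P_c)\le\mathcal L,\qquad \mathcal E\le\mathcal L+\mathrm{TV}(\hat J,J).\tag{1}$$

## 5 Theoretical Analysis of Lossy Conversion

### 5.1 Data Generation Assumptions

**Assumption 1 (Random lossy styles).** *The maps $f(\cdot,c)$ are independent and uniform among $d$-to-one maps.*

**Assumption 2 (Random content law).** *We have $p=w/\|w\|_1$. The weights $w_s$ are i.i.d., independent of $f$, with a fixed bounded density supported in $[1,\Lambda]$.*

**Example 1.** For $d=1$ the generator is injective and the probabilities are almost surely distinct. Both data assumptions of Anonymous (2027) then hold. For $d\ge2$, no observation determines its content.

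The *graph* of a matrix joins a row to a column when their entry is nonzero. Fix a sequence $\ell=\ell(K)\to\infty$. Call a matrix *treelike* if at most $K/\ell$ edges of its graph lie within distance $\ell$ of a cycle of length at most $\ell$. Under Assumption 1, degrees are bounded and the expected number of cycles of each fixed length is bounded. We choose $\ell$ to grow slowly enough that $A$ is treelike whp.

### 5.2 Sufficiency

Define

$$\tau_*=\frac{d(m-1)}{m-d}\quad\text{if }m>d,\qquad \tau_*=\infty\quad\text{if }m\le d.$$

This value has a counting interpretation. At relative precision $K^{-\tau}$, the marginals take about $K^{\tau V}$ values. There are about $K^{(m-1)K}$ sets of $K$ tuples, and $K^{\tau K}$ choices of their weights. For $m>d$ these counts balance at $\tau_*$:

$$\tau_*V=(m-1+\tau_*)K.\tag{2}$$

The main difficulty is to show that the marginals carry all the information that this count allows.

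**Lemma 1 (Hidden sums have nearly full entropy).** *Let $m>d$, let Assumption 1 hold, and put $M=\lceil K^{\tau_*}\rceil$. Let $u$ be uniform on $\mathbb Z_M^K$ and independent of $A$. For fixed $\epsilon>0$ and any deterministic sets $\mathcal Z\subset\mathbb Z_M^V$ with $|\mathcal Z|\le M^VK^{-\epsilon K}$, we have $Au\notin\mathcal Z$ whp.*

The proof is in Appendix B. The lemma leaves only $K^{o(K)}$ candidate supports for $\hat J$. To compare them with the truth, view a set $B$ of tuples as a matrix of columns, and define its *defect*

$$r(B)=\operatorname{rank}[A\ B]-\operatorname{rank}B.$$

Slightly finer precision eliminates all candidates with large defect. The next lemma, proved in Appendix C, handles the others.

**Lemma 2 (Rigidity).** *Let $m>d$ and let $A$ be treelike. For every set $B$ of at most $K$ tuples, there is a set of $O(r(B))+o(K)$ symbols containing every tuple of $B$ that is not a column of $A$.*

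**Proposition 1 (Sufficiency).** *Under Assumptions 1 and 2, let $m>d$ and fix $\tau>\tau_*$ and $\epsilon>0$. Whp, every autoencoder in $\mathcal A_K$ with $\mathcal L\le K^{-\tau}$ satisfies $\mathrm{TV}(\hat J,J)\le\epsilon$ and $\mathcal E\le\epsilon$.*

The proof is in Appendix D.

### 5.3 Necessity

#### 5.3.1 Necessity for Arbitrary Learners

**Proposition 2 (Necessity).** *Under Assumptions 1 and 2, fix $a<1+2\tau_*$. There is $\epsilon>0$ such that every learner using $N\le K^a$ samples per style has $\mathcal E>\epsilon$ whp. If $m\le d$, this holds for every $a$ and every $\epsilon<1$.*

The learner may be randomized, have unlimited computation, and know all parameters of the random model. The proof is in Appendix E.

#### 5.3.2 Failure of the Entropy Bottleneck

Anonymous (2027) measures the bottleneck by the entropy of the code. For lossy styles, this criterion cannot replace the size of the codebook.

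**Proposition 3.** *Under Assumptions 1 and 2, let $d\ge2$. Whp, every autoencoder that minimizes $H(\hat S)$ subject to $\mathcal L=0$, with unrestricted codebook size, has*

$$\mathcal E\ge\frac{d-1}{\Lambda+d-1}-o(1).$$

**Proof.** Given $f$, the block sums of $w$ in one style are $n$ i.i.d. bounded variables, with the same law in every style. The sorted vectors $P_c$ therefore differ by $O(K^{-1/2})$ in expected $\ell_1$ distance. Whp there is a coupling in which all $m$ symbols have the same frequency rank, except with probability $O(K^{-1/3})$. Its entropy is $H(P_1)+o(1)$. Using the coupled tuple as the code gives $\mathcal L=0$.

A minimizer thus has $H(\hat S\mid X,C=1)=H(\hat S)-H(P_1)=o(1)$. Its conversion from style 1 to style 2 agrees with a deterministic map with probability $1-o(1)$. Since $A$ is treelike whp, all but $o(K)$ blocks of style 1 have $d$ distinct images in style 2. Each such image has conditional probability at most $\Lambda/(\Lambda+d-1)$. ∎

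### 5.4 Characterization of Learnable Conversion

Let $\hat{\mathcal L}$ be the loss computed with each $P_c$ replaced by its empirical distribution $\hat P_c$.

**Theorem 1.** *Under Assumptions 1 and 2, fix $a,\tau>0$.*

1. *If $a>1+2\tau_*$ and $N\ge K^a$, then whp every minimizer of $\hat{\mathcal L}$ over $\mathcal A_K$ has $\mathcal E=o(1)$ and $\mathrm{TV}(\hat J,J)=o(1)$.*
2. *If $a<1+2\tau_*$ and $N\le K^a$, then every learner has error bounded away from zero whp. If $m\le d$, the error tends to one in probability for every polynomial sample size.*
3. *If $\tau>\tau_*$, then whp every member of $\mathcal A_K$ with $\mathcal L\le K^{-\tau}$ has $\mathcal E=o(1)$. If $\tau<\tau_*$, then whp some such member has error bounded away from zero.*

Section 7 deduces the theorem from Propositions 1 and 2. Some values of the sample exponent $1+2\tau_*$ are:

| | $m=2$ | $m=3$ | $m=4$ | $m=5$ | limit as $m\to\infty$ |
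|---|---|---|---|---|---|
| $d=1$ | 3 | 3 | 3 | 3 | 3 |
| $d=2$ | ∞ | 9 | 7 | 19/3 | 5 |
| $d=3$ | ∞ | ∞ | 19 | 13 | 7 |

Additional styles leave the exponent unchanged in the injective case. In the lossy case they first make it finite and then lower it.

## 6 Conversion Error Bound

If we do not ask for the sharp exponent, the generator need not be random.

**Proposition 4 (Fixed generators).** *Let $m>d$. Consider any sequence of $d$-to-one generators whose matrices are treelike and satisfy $\|Av\|_2\ge\sigma\|v\|_2$ for all $v$, with $\sigma>0$ fixed. Under Assumption 2, for fixed $\tau>0$, whp every member of $\mathcal A_K$ with $\mathcal L\le K^{-\tau}$ has*

$$\mathcal E\le C_{m,d,\Lambda}\Big(\frac1\tau+\frac1{\sigma\sqrt\tau}\Big)+o(1).$$

For $d=2$, the matrix $A^\top A-mI$ is the adjacency matrix of the graph of merged pairs. The hypotheses hold when this graph is a two-sided spectral expander whose girth tends to infinity. The proof is in Appendix D.

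## 7 Remark on the Empirical Objective

By data processing, every autoencoder satisfies

$$|\hat{\mathcal L}-\mathcal L|\le3\max_c\mathrm{TV}(\hat P_c,P_c).$$

Also $\mathbb E\,\mathrm{TV}(\hat P_c,P_c)\le\frac12\sqrt{n/N}$. Since $\mathcal A_K$ contains an autoencoder of zero loss, whp every empirical minimizer has

$$\mathcal L\le\sqrt{K/N}\,\log K.\tag{3}$$

**Proof of Theorem 1.** Part 1 follows from (3) and Proposition 1. Part 2 is Proposition 2. The first half of part 3 is Proposition 1. For the second half, choose $1+2\tau<a<1+2\tau_*$ and train on $\lfloor K^a\rfloor$ samples. By (3), an empirical minimizer has $\mathcal L\le K^{-\tau}$ whp. By Proposition 2, its error is bounded away from zero whp. ∎

## 8 Related Work

**Identifiability from unpaired data.** The closest work is Anonymous (2027), which builds on Shaham et al. (2022). We take from it the two properties and the idea that an asymmetric content law can identify a converter. Other approaches remove symmetries using several matched conditional distributions (Shrestha & Fu, 2024), structural constraints with an aligned example (Shrestha et al., 2026), or geometry and a generic density (Syrota et al., 2026). These concern invertible correspondences. Goldwasser et al. (2023) study unsupervised translation in random language models, given a prior on the target language. We know of no earlier sharp threshold for recovering a many-to-many correspondence from unpaired symbol frequencies.

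**Selecting a coupling.** Minimum entropy is a common selection rule (Kocaoglu et al., 2017). Li et al. (2026) use a conditional version for unpaired learning, and Compton (2025) gives an approximation scheme for a fixed number of marginals. Minimizing support size corresponds to the minimum common integer partition problem (Chen et al., 2008). We ask when such a rule recovers the coupling that generated the data.

**Hidden sums.** Recovering both $A$ and $w$ from $Aw$ is a sparse version of the hidden subset sum problem (Nguyen & Stern, 1999). Nguyen et al. (2001) use exponential sums to study the distribution of related modular sums. Shuffled regression also needs a polynomial signal-to-noise ratio (Pananjady et al., 2018), but there the matrix is known up to a permutation of its rows.

**Proof techniques.** The relation between rank and matchings on treelike graphs is known (Bordenave et al., 2011). We prove the form we need using the identity of Godsil & Gutman (1981). Our use of integrality to control small distances and eigenvalues follows Lück (1994). Appendix B.2 adapts fingerprints from the container method (Balogh et al., 2015; Saxton & Thomason, 2015) and the extraction of spread subfamilies (Alweiss et al., 2021).

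## 9 Conclusion

In the random model studied here, reconstruction and independence identify the converter even when every style discards information. Polynomially many samples suffice exactly when the number of styles exceeds the number of contents merged into a symbol. Training with a bounded codebook then attains the optimal sample exponent.

## A Linear Algebra Tools

Being treelike survives deleting entries and changing nonzero values. It also survives splitting a column into columns with disjoint supports. Indeed, a cycle after splitting maps to a closed trail before splitting, and a closed trail is a union of cycles.

**Lemma 3 (Rank).** *Let $Z$ be a treelike integer matrix with $O(K)$ rows and columns, bounded entries, and a graph of bounded degree. Put nonnegative weights on its nonzero entries, summing to at most one in every row and column. Then $\operatorname{rank}Z$ is at least the total weight minus $o(K)$.*

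**Proof.** The bipartite matching polytope is integral, so the matching number $\nu$ is at least the total weight. Let $Z$ have $h$ rows, fix $t\in(0,1)$, and obtain $Z'$ by giving the entries independent random signs. Expanding in minors gives

$$\mathbb E\det(tI+Z'Z'^\top)=\sum_{\text{matchings }\mu}t^{h-|\mu|}\prod_{(i,j)\in\mu}Z_{ij}^2\ge t^{h-\nu}.$$

Fix a signing with determinant at least $t^{h-\nu}$. A closed walk on a tree uses each edge an even number of times. Hence the traces of each fixed power of $ZZ^\top$ and $Z'Z'^\top$ differ by $o(K)$. Both spectra are bounded, so polynomial approximation of $\log(t+x)$ shows that the two log-determinants differ by $o(K)$. Therefore

$$t^{h-\nu}e^{-o(K)}\le\det(tI+ZZ^\top)\le t^{h-\operatorname{rank}Z}e^{O(K)},$$

where the last constant does not depend on $t$. Let $K\to\infty$ and then $t\to0$. ∎

With weights $1/\max(m,d)$, a treelike generator satisfies

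$$\operatorname{rank}A\ge\min(K,V)-o(K).\tag{4}$$

**Lemma 4 (Anticoncentration).**

*(a) Let $Z$ be an integer matrix with $O(K)$ rows, each of bounded norm. For $u$ uniform modulo $M$ and any $z$, we have $\Pr(Zu=z)\le e^{O(K)}M^{-\operatorname{rank}Z}$.*

*(b) Let $B$ be a possibly empty set of at most $K$ tuples. Let $z\in\mathbb R^V$, let $\rho>0$, and fix $C_0$. The set of $\xi\in[0,\Lambda]^K$ for which $A\xi+z$ is within $\ell_1$ distance $C_0\rho K$ of $\operatorname{span}B$ has volume at most $e^{O(K)}\rho^{r(B)}$.*

**Proof.** (a) Choose a maximal nonsingular minor and fix the other variables. By Smith normal form, the number of solutions is at most the absolute determinant of the minor. This is $e^{O(K)}$ by Hadamard's inequality.

(b) Choose a basis of $k$ columns of $B$. Complete it to a basis of $\operatorname{span}[A\ B]$ with $r=r(B)$ columns of $A$, indexed by $I$. Select $k+r$ rows giving a nonsingular integer minor, and fix $\xi$ outside $I$.

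Consider the pairs $(\beta,\xi_I)$, where $\beta\in\mathbb R^k$ contains the basis coefficients, whose residual on these rows has $\ell_1$ norm at most $(C_0+m)\rho K$. The minor has absolute determinant at least one. These pairs therefore have volume at most

$$\frac{(2(C_0+m)\rho K)^{k+r}}{(k+r)!}\le e^{O(K)}\rho^{k+r}.$$

For each admissible $\xi_I$, the section in $\beta$ contains a cube of side $\rho$. Divide by $\rho^k$ and integrate over the remaining coordinates. ∎

## B Proof of Lemma 1

In this appendix $(B,u')$ is an independent copy of $(A,u)$. The number of generators is $(K!/d!^n)^m=K^{mK+o(K)}$. By (2), $M^V=K^{(m-1+\tau_*)K+o(K)}$. Note also that $\tau_*\ge d$.

Call $u$ *flat* if

$$\Big|\sum_s e^{2\pi i\xi u_s/M}\Big|^2\le K\log^2K\quad\text{for all }\xi\in\mathbb Z_M\setminus\{0\}.$$

Let $R_u(x)$ count the $s\in[K]^d$ with $\sum_i u_{s_i}=x$. Call $(A,u)$ *good* if $A$ is treelike, $u$ is flat, and

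$$\prod_v R_u((Au)_v)\le(\log K)^V.$$

Flatness holds whp by Hoeffding's inequality and a union bound. A sequence $s$ that is not a permutation of block $v$ omits one of its elements, so its sum equals $(Au)_v$ with probability $1/M$. Thus $\mathbb ER_u((Au)_v)\le d!+1$. Markov's inequality and the AM–GM inequality show that $(A,u)$ is good whp.

We will prove

$$\Pr(Au=Bu',\text{ both pairs good})\le M^{-V}K^{o(K)}.\tag{5}$$

Cauchy–Schwarz then gives $\Pr(Au\in\mathcal Z,\text{ good})^2\le|\mathcal Z|M^{-V}K^{o(K)}=o(1)$, which proves the lemma.

### B.1 Few styles: $d<m\le2d$

Here $\tau_*\ge m-1$. We bound the probability that $A,B$ are treelike and $\operatorname{rank}[A\ B]=R$.

**Step 1: saturate the span.** Start with $W=\operatorname{span}[A\ B]$. While some partial tuple has Euclidean distance in $(0,1/\log K]$ from $W$, adjoin the first such tuple in a fixed order.

An initial basis of columns has Gram determinant at most $m^V$. Each step multiplies this determinant by at most $\log^{-2}K$, and it remains a positive integer. There are therefore $o(K)$ steps. The final space has dimension $R+o(K)$ and is spanned by partial tuples. It contains every partial tuple within distance $1/\log K$ of it.

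**Step 2: count the atoms.** An *atom* is an inclusion-minimal partial tuple in $W$. Every partial tuple in $W$ is a disjoint union of atoms, since subtracting an atom leaves a vector in $W$.

The sunflower lemma (Erdős & Rado, 1960) states that more than $j!(k-1)^j$ distinct $j$-sets include $k$ sets whose pairwise intersections all equal one core. Take $k=\lceil m\log^2K\rceil$. Suppose that $k$ atoms form a sunflower with nonempty core. Their average is within $\sqrt{m/k}\le1/\log K$ of the core. The core then lies in $W$, contradicting minimality.

Each symbol therefore lies in at most $(\log K)^{O(1)}$ atoms, and there are at most $K^{1+o(1)}$ atoms in total.

**Step 3: split the columns.** Split all columns of $A$ and $B$ into atoms, by a rule depending only on $W$. Call the resulting matrices $\tilde A,\tilde B$. The construction is symmetric in $A,B$. At the cost of a factor two in probability, we may assume $\operatorname{rank}\tilde B\le\operatorname{rank}\tilde A$.

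Give each entry in a column $b$ of $\tilde B$ the weight $\min(1/d,1/|b|)$. Row sums are at most one, and column $b$ has weight $\min(|b|/d,1)$.

Suppose a column of $B$ splits into $j\le m$ atoms. If one has size at least $d$, their total weight is at least $1+(j-1)/d$. Otherwise it equals $m/d=1+(m-1)/\tau_*$. In both cases it is at least $1+(j-1)/\tau_*$. If $\tilde B$ has $P$ columns, Lemma 3 gives

$$P\le K+\tau_*(\operatorname{rank}\tilde B-K)+o(K).\tag{6}$$

**Step 4: describe $B$ given $A$.** It suffices to specify the following.

- The splitting $\tilde A$, in $e^{O(K)}$ ways.
- A set of $h=\dim W-\operatorname{rank}\tilde A$ partial tuples that span $W$ together with $\tilde A$. There are at most $(n+1)^{mh}/h!\le K^{(m-1)h+o(K)}$ choices.
- Each column of $B$ as a list of atoms of $W$. There are at most $K^{P+o(K)}$ choices in total.

By (6), the rank comparison, and $m-1\le\tau_*$,

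$$(m-1)h+P\le K+\tau_*(R-K)+o(K).$$

There are only polynomially many values of $(h,P)$. Dividing by the number of generators gives

$$\Pr(A,B\text{ treelike},\ \operatorname{rank}[A\ B]=R)\le K^{\tau_*(R-K)-(m-1)K+o(K)}.$$

The right side equals $M^{R-V}K^{o(K)}$. Given such $A,B$, Lemma 4(a) bounds the probability of $Au=Bu'$ by $e^{O(K)}M^{-R}$. Summing over $R$ proves (5).

### B.2 Many styles: $m>2d$

Here $\theta_0:=2d-1-\tau_*\ge0$. We begin with a combinatorial fact.

Let $E\subset[K]^d$ and $F\subset[K]$. Call $s\in E$ *$\Delta$-heavy* if, for every $i\in[d]$, there is a set $I$ with $i\in I\subsetneq[d]$ such that at least $\Delta$ members of $E$ agree with $s$ on $I$ and have all their other coordinates in $F$.

**Lemma 5 (Fingerprint).** *Given $E$ and a list of $O(\log K)$ numbers $\Delta\ge1$, there is $F$ of size $O(K/\log K)$ such that, for each listed $\Delta$, at most $K\Delta(\log K)^{O(1)}$ members of $E$ are not $\Delta$-heavy.*

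**Proof.** Put $\rho=\log^{-2}K$ and $k=2^{d+4}/\rho$. Fix $i$ and $\Delta$, and start with the family $E$. While some assignment on a set $I\ni i$ has more than $\Delta k^{d-|I|}$ extensions in the remaining family, choose one with $|I|$ largest. Remove its extensions and call them a *bundle*. Necessarily $I\ne[d]$. At termination, at most $K\Delta k^{d-1}$ members remain.

By maximality, fixing $j$ further coordinates retains at most a $k^{-j}$ fraction of a bundle. Choose independent random sets $F_1,\dots,F_d$, each containing every element independently with probability $\rho$. Let $Y$ count the members $s$ of a bundle with $s_h\in F_h$ for all $h\notin I$. Then $\mathbb EY\ge2\Delta$. Grouping pairs by the free coordinates on which they agree gives

$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\sum_{\emptyset\ne I'\subset[d]\setminus I}(k\rho)^{-|I'|}\le\frac1{16}.$$

So $Y\ge\Delta$ with probability at least $3/4$.

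Over all $i$ and $\Delta$ there are polynomially many bundles. Repeat the experiment $O(\log K)$ times and let $F$ be the union of all sampled sets. With positive probability, every bundle succeeds at least once and $|F|=O(K/\log K)$. ∎

Fix a flat $u$ and let $D=\{x:R_u(x)>0\}$. For any $z$, at most $(\log K)^V$ generators $A$ make $(A,u)$ good and satisfy $Au=z$. There are none unless $z\in D^V$. Thus (5) follows from

$$\#\{(B,u'):\ B\text{ treelike},\ u'\text{ flat},\ Bu'\in D^V\}\le K^{(m+1)K+o(K)}.\tag{7}$$

Indeed, multiplying (7) by $M^{-K}K^{-2mK+o(K)}$ gives $M^{-V}K^{o(K)}$.

The idea behind (7) is that if $u'$ allows many choices of blocks, then it satisfies many equations with short descriptions.

**Step 1: assign levels.** Given $u'$, put $E=\{s\in[K]^d:\sum_i u'_{s_i}\in D\}$. Let $\Delta_l=2^{l+1}K^{\theta_0}$, for $l=0,1,\dots$ up to the first $l\ge1$ with $\Delta_l>K^{d-1}$. Choose $F$ from Lemma 5 by a fixed rule.

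Write the blocks of $B$ in increasing order, so that they belong to $E$. The *level* $l(v)$ of block $v$ is the largest $l\ge1$ for which it is $\Delta_l$-heavy, or zero if there is none. A positive level satisfies $\Delta_{l(v)}\le K^{d-1}$.

There are $K^{o(K)}$ level vectors, so fix one. Block $v$ is not $\Delta_{l(v)+1}$-heavy. Hence, given $u'$, the number of choices of $B$ is at most

$$K^{o(K)}\prod_v K\Delta_{l(v)}.\tag{8}$$

**Step 2: build catalogues of equations.** To count the possible $u'$, first specify $F$ and $u'|_F$, in $e^{O(K)}$ ways. For $1\le j\le d-1$, these data determine

$$\Gamma_{j,l}=\Big\{x\in\mathbb Z_M:\ \#\{t\in F^j:x+\textstyle\sum_i u'_{t_i}\in D\}\ge\Delta_l\Big\}.$$

Let $q(x)$ count the pairs $(t,s)\in[K]^j\times[K]^d$ with $x+\sum_i u'_{t_i}=\sum_i u_{s_i}$. Its mean is $K^{d+j}/M\le\Delta_l/2$. Parseval's identity and flatness give

$$\sum_x\big(q(x)-K^{d+j}/M\big)^2\le(K\log^2K)^{d+j}.$$

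Since $q\ge\Delta_l$ on $\Gamma_{j,l}$, we have $|\Gamma_{j,l}|\le K^{d+j+o(1)}\Delta_l^{-2}$.

Catalogue $l$ consists of all equations $\sum_{t\in Q}u'_t=x$ with $1\le j\le d-1$, $|Q|=d-j$ and $x\in\Gamma_{j,l}$. It has at most $K^{2d+o(1)}\Delta_l^{-2}$ members.

**Step 3: select independent equations.** A block of level $l\ge1$ supplies $d$ true equations from catalogue $l$, one for each coordinate. The sum of their coefficient vectors has entries in $\{1,\dots,d\}$ on the block and vanishes elsewhere.

Let $V_l$ count the blocks of level at least $l$. Apply Lemma 3 to their summed vectors, with weight $1/m$ on each entry. The equations supplied by these blocks have rank at least $(d/m)V_l-o(K)$.

Choose a basis of all supplied equations greedily, from the highest level down. If it contains $a_l$ equations of level $l$, then

$$\sum_{l'\ge l}a_{l'}\ge\frac dmV_l-o(K)\qquad(l\ge1).\tag{9}$$

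Put $\sigma_l=K^{-\theta_0}\Delta_l^2$. These numbers are at least one, increasing, and polynomially bounded. Specify the basis as a subset of each catalogue, and count its solutions by Lemma 4(a). There are $O(\log K)$ levels and $\sum_l a_l\le K$, so $\prod_lK^{a_l}/a_l!\le K^{o(K)}$. For given $(a_l)$, the number of possible $u'$ is therefore at most

$$K^{o(K)}M^K\prod_{l\ge1}\sigma_l^{-a_l}\le K^{o(K)}M^K\prod_{v:\,l(v)\ge1}\sigma_{l(v)}^{-d/m}.\tag{10}$$

The second inequality follows from (9) by summation by parts. The number of vectors $(a_l)$ is absorbed in $K^{o(K)}$.

**Step 4: combine the counts.** For $\theta\in[\theta_0,d-1]$,

$$\frac dm(2\theta-\theta_0)\ge\theta-\theta_0.$$

Both sides are affine. At $\theta_0$ the inequality says $\theta_0\ge0$. At $d-1$ it is the equality $d(\tau_*-1)=m(\tau_*-d)$.

Thus $\Delta_{l(v)}\sigma_{l(v)}^{-d/m}\le K^{\theta_0}$ for blocks of positive level, while $\Delta_0=2K^{\theta_0}$. The product of (8) and (10) is at most

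$$M^KK^{(2d-\tau_*)V+o(K)}=K^{(m+1)K+o(K)},$$

using $dV=mK$ and (2). This proves (7), and with it Lemma 1. ∎

## C Proof of Lemma 2

**Claim.** *Suppose $W\supset\operatorname{span}A$ has dimension at most $K+r$, with $r\ge0$. Then some set of $O(r)+o(K)$ symbols meets every partial tuple in $W$ that is not a column of $A$.*

Let $T_0$ contain the $o(K)$ symbols within distance $2m$ of a cycle of length at most $2m$. Consider a partial tuple $b\in W$ that avoids $T_0$ and is not a column.

Build its *hull* as follows. Start with $b$, and repeatedly add the symbols of an unused column that meets the current set at least twice. Such a column cannot meet one connected component of the structure built so far twice, since that would close a short cycle near $b$. Each step thus merges components. There are at most $m-1$ steps, the added columns form a forest, and the hull lies within distance $2m$ of $b$.

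The added columns and $b$ are linearly independent. Indeed, any subfamily of at least two columns of a forest contains two columns that each have at least $m-1$ symbols belonging to no other member. For $m\ge3$, a combination with at least two nonzero coefficients therefore has more than $m$ nonzero entries. For $m=2$ we have $d=1$, so columns are disjoint and the same holds. Such a combination is neither zero nor $b$. Nor is $b$ a multiple of one column.

Choose a maximal family $b_1,\dots,b_k$ of these partial tuples at pairwise distances greater than $4m+2$. Let $U$ be the union of their hulls. The $b_i$ and all their added columns are independent and vanish outside $U$.

Every other column meets $U$ at most once. Give weight $1/(m-1)$ to $m-1$ of its entries outside $U$. Row sums are at most $d/(m-1)\le1$. By Lemma 3, these columns, restricted to the rows outside $U$, have rank at least their number minus $o(K)$.

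Hence $\dim W\ge K+k-o(K)$, so $k\le r+o(K)$. By maximality, $T_0$ together with the $(4m+2)$-neighborhoods of the $b_i$ proves the claim.

Now start from $W=\operatorname{span}[A\ B]$, of dimension at most $K+r(B)$. Apply the claim, adjoin the unit vectors of the resulting symbols to $W$, and repeat for $m$ rounds. This collects $O(r(B))+o(K)$ symbols.

If $b\in B$ is not a column of $A$, its uncollected part always lies in the current space and is not a column. It therefore loses a symbol in each round until it is empty. ∎

## D Proofs of Propositions 1 and 4

For an autoencoder in $\mathcal A_K$, let $B$ be the support of $\hat J$ and put $x=\|w\|_1\hat J$. Then $|B|\le K$, and (1) gives

$$x\ge0,\qquad\|x\|_1\le\Lambda K,\qquad\|Bx-Aw\|_1\le2m\Lambda K\mathcal L.\tag{11}$$

There are at most $e^{O(K)}K^{(m-1)K}$ possible sets $B$.

**Lemma 6.** *Let $m>d$ and let $A$ be treelike. With $\gamma=r(B)/K+\mathcal L+o(1)$, there is $v\in[-d\Lambda,d\Lambda]^K$ such that*

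$$\|Av\|_2^2=O(\gamma K),\qquad\mathrm{TV}(\hat J,J)\le O(\gamma)+\|v\|_2/\sqrt K.$$

**Proof.** Let $T$ be the set from Lemma 2. The tuples of $B$ that are not columns of $A$ have total weight at most

$$\sum_{i\in T}(Bx)_i\le d\Lambda|T|+2m\Lambda K\mathcal L=O(\gamma K).$$

Discard them, and assign the weight of each remaining tuple to one content that generates it. This gives $x'\in\mathbb R_+^K$ with $\|A(x'-w)\|_1=O(\gamma K)$.

Every block sum of $w$ is at most $d\Lambda$. Summing over the blocks of one style gives $\sum_s(x'_s-d\Lambda)_+=O(\gamma K)$. Put $v_s=\min(x'_s,d\Lambda)-w_s$. Then $Av$ has bounded entries and $\ell_1$ norm $O(\gamma K)$. The bound on total variation follows from $\|w\|_1\ge K$ and Cauchy–Schwarz. ∎

**Proof of Proposition 4.** Fix $B$ with $r(B)\ge mK/\tau$. The density of $w$ is at most $e^{O(K)}$. By Lemma 4(b), the probability that (11) has a solution with $\mathcal L\le K^{-\tau}$ is at most $e^{O(K)}K^{-mK}$. A union bound excludes all such $B$ whp. Apply Lemma 6 with $\gamma\le m/\tau+o(1)$, then the singular value hypothesis and (1). ∎

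For random generators, the following lemma replaces that hypothesis.

**Lemma 7.** *Let $m>d$ and let Assumption 1 hold. For every $\eta>0$ there is $\zeta>0$ such that, whp, every $v\in[-d\Lambda,d\Lambda]^K$ with $\|v\|_2\ge\eta\sqrt K$ has $\|Av\|_2\ge\zeta\sqrt K$.*

**Proof.** Let $A'$ contain the rows of the first $m-1$ styles, and $A''$ those of the last. Condition on a treelike $A'$. Since $m-1\ge d$, Lemma 3 gives $\operatorname{rank}A'\ge K-o(K)$.

The nonzero eigenvalues of $A'^\top A'$ are at most $md$, and their product is a positive integer. For fixed $t<1$, the number of eigenvalues not exceeding $t^2$ is therefore at most $k_t=O(K/\log(1/t))+o(K)$.

Let $\mathcal V$ consist of the vectors in the statement that satisfy $\|A'v\|_2\le t^2\sqrt K$. They lie within $t\sqrt K$ of a subspace of dimension at most $k_t$. Put $\alpha=\eta/(8\sqrt d)$. For $t\le\alpha/4$, a volume bound gives an $\alpha\sqrt K$-net inside $\mathcal V$ of size at most $(1+4d\Lambda/\alpha)^{k_t}$.

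For each net point,

$$\mathbb E\|A''v\|_2^2=\|v\|_2^2+\frac{d-1}{K-1}\sum_{s\ne s'}v_sv_{s'}\ge(1-o(1))\eta^2K.$$

Transposing two contents in the last style changes $\|A''v\|_2^2$ by $O(1)$. Azuma's inequality for a random permutation gives $\Pr(\|A''v\|_2<\eta\sqrt K/2)\le e^{-c_0K}$, with $c_0>0$ independent of $t$.

Choose $t$ so that the net has at most $e^{c_0K/2}$ points. Since $\|A''\|_{\rm op}=\sqrt d$, whp every $v\in\mathcal V$ has $\|A''v\|_2\ge\eta\sqrt K/4$. Take $\zeta=\min(t^2,\eta/4)$. ∎

**Proof of Proposition 1.** By Lemmas 6 and 7 and (1), it suffices to prove the following for each fixed $\eta>0$: whp, every $B$ satisfying (11) with $\mathcal L\le K^{-\tau}$ has $r(B)<\eta K$.

Put $\epsilon_0=\eta(\tau-\tau_*)/2$, $\lambda=\lceil\log K\rceil$ and $M_1=\lambda M$. Note that $M_1K^{-\tau}\to0$.

**Step 1: coarse data leave a short list.** For $y\in\mathbb Z^V$, let $\mathcal B(y)$ contain the sets $B$ of at most $K$ tuples for which some nonnegative integer vector $\bar x$ satisfies

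$$\|\bar x\|_1\le\Lambda M_1K,\qquad\|B\bar x-y\|_1\le3mK.$$

Rounding (11) shows that every relevant $B$ belongs to $\mathcal B(A\lfloor M_1w\rfloor)$ for large $K$. Counting $B$, $\bar x$ and the integer residual gives

$$\sum_y|\mathcal B(y)|\le e^{O(K)}K^{(m-1)K}M_1^K=M^VK^{o(K)}.$$

Hence $\mathcal Y=\{y:|\mathcal B(y)|>K^{\epsilon_0K}\}$ has size at most $M^VK^{-\epsilon_0K+o(K)}$.

The fractional part of $\lambda w_s$ converges to the uniform law in total variation, as one sees by approximating the density of $w_s$ in $L^1$ by step functions. We can therefore couple $\lfloor M_1w\rfloor\bmod M$ with a uniform $u\in\mathbb Z_M^K$, independently of $A$, so that whp they differ in $o(K)$ coordinates. Their images under $A$ then also differ in $o(K)$ coordinates.

The corresponding Hamming neighborhood of $\mathcal Y\bmod M$ has size at most $|\mathcal Y|K^{o(K)}$. By Lemma 1, $Au$ avoids it whp. Thus $A\lfloor M_1w\rfloor\notin\mathcal Y$ whp.

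**Step 2: the remaining digits test the list.** Fix $A$ and a cell $w=(j+\xi)/M_1$, with $j\in\mathbb Z^K$, $\xi\in[0,1)^K$ and $Aj\notin\mathcal Y$. The list $\mathcal B(Aj)$ is constant on this cell.

Apply Lemma 4(b) with $\rho=M_1K^{-\tau}$. The fraction of the cell on which some listed $B$ with $r(B)\ge\eta K$ satisfies (11) is at most

$$K^{\epsilon_0K}e^{O(K)}(M_1K^{-\tau})^{\eta K}=K^{-\epsilon_0K+o(K)}.$$

The cells meeting the support of $w$ have total volume $e^{O(K)}$, and the density of $w$ is at most $e^{O(K)}$. The total probability is therefore $o(1)$. ∎

## E Proof of Proposition 2

Increase $a$ if necessary, so that $\tau=(a-1)/2$ lies in $(0,\tau_*)$. Fix $\epsilon\in(0,1)$.

**Step 1: a fixed converter fits few generators.** Put $\beta=(1-\sqrt\epsilon)/(d\Lambda)$. Say that content $s$ is *hit* in style $c\ge2$ if

$$\kappa_{1\to c}(f(s,c)\mid f(s,1))\ge\beta.$$

Every positive true conversion probability is at least $1/(d\Lambda)$. On the pair of symbols of a missed content, the kernel is thus at most $1-\sqrt\epsilon$ times the truth. If $\mathcal E\le\epsilon$, the missed contents have mass at most $\sqrt\epsilon$ in each style.

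Since $1/(\Lambda K)\le p_s\le\Lambda/K$, each style $c\ge2$ then has at least $hK$ hits, where

$$h=\max\{1-\Lambda\sqrt\epsilon,\ (1-\sqrt\epsilon)/\Lambda\}>0.$$

Let $\mathcal H$ be the event that all these styles have at least $hK$ hits and $A$ is treelike. It suffices to show that $\Pr(\mathcal H)=o(1)$.

For fixed kernels and fixed $f(\cdot,1)$, at most $2^K\beta^{-K}n^{(1-h)K}$ maps $f(\cdot,c)$ have that many hits. So for fixed kernels,

$$\Pr_A(\mathcal H)\le K^{-(m-1)hK+o(K)}.\tag{12}$$

**Step 2: round the marginals.** Put $L=\lceil K^{1+\tau}\rceil$. By rounding cumulative sums, replace each $P_c$ by a probability vector $Y_c$ with denominator $L$ and entrywise error at most $1/L$. The vector $Y=(Y_c)$ takes at most $e^{O(K)}K^{\tau V}$ values.

If $Y=y$, then $\big\|Aw-\|w\|_1y\big\|_1=O(K^{1-\tau})$. Round $\|w\|_1$ to a multiple of $K^{-\tau}$, which leaves polynomially many possibilities. Lemma 4(b) with $B$ empty, together with (4), gives for treelike $A$

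$$\Pr(Y=y\mid A)\le K^{-\tau\min(K,V)+o(K)}.$$

Let $\widetilde\Pr$ denote the experiment in which the learner's samples are drawn from $Y$. There, the learner's output depends on $A$ only through $Y$. Using the last bound, summing over $y$ and applying (12) gives

$$\widetilde\Pr(\mathcal H)\le K^{\tau(V-K)_+-(m-1)hK+o(K)}.$$

If $m\le d$, then $V\le K$, and this is $K^{-\Omega(K)}$ for every $\epsilon<1$. If $m>d$, then $\tau(V-K)=(\tau/\tau_*)(m-1)K$. The same conclusion holds once $\epsilon$ is small enough that $h>\tau/\tau_*$.

**Step 3: return to the true samples.** For large $K$, all entries of $Y_c$ are at least $1/(2\Lambda K)$. Hence $\chi^2(P_c\,\|\,Y_c)=O(K^{-2\tau})$. The likelihood ratio of the true experiment to the rounded one has second moment at most

$$\big(1+O(K^{-2\tau})\big)^{mN}=e^{O(K)}.$$

Cauchy–Schwarz gives $\Pr(\mathcal H)^2\le e^{O(K)}K^{-\Omega(K)}=o(1)$. ∎

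## F Limitations

The sharp threshold is proved for independent random styles with a common block size, fixed $m$ and $d$, and random content probabilities of comparable size. Unequal block sizes, heavy-tailed content laws and observation noise are not covered. The guarantee is vanishing average error, so a few symbols may still be converted incorrectly. We do not determine the behavior at the critical exponent. Whether a low-loss autoencoder can be found in polynomial time for $d\ge2$ remains open.
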